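# Precision Limits of Partitioned Sampling Based on Estimated Social Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned sampling lowers the variance of an opinion poll by grouping people who are likely to agree. Huang, Li and Chen obtain the groups from the Voter model with Innate Opinions, whose edge weights, updating rates and inward probabilities have to be estimated. We determine how precise these estimates must be in the worst case, for networks with $n$ nodes, known edges and polynomially bounded parameters. The critical relative error has order $1/\log n$ on undirected networks. Up to polylogarithmic factors, it is $1/n$ on directed networks with exact weights, and $n^{-3/2}$ on general directed networks. Well below these levels, an optimal partition for the estimate is nearly optimal for the true model. Well above them, we construct estimates that defeat every unbiased poll with a given sample size, even an adaptive and nonlinear one. On some true model, the poll gains almost nothing over naive sampling and loses an arbitrarily large factor to the best partition with two samples. The general perturbation bound for Markov chains guarantees stability only below $n^{-2}$.

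## 1 Introduction

Friends influence each other, so a poll can save interviews by treating like-minded people as one group. Huang, Li and Chen (2017) turned this idea into the *partitioned sampling* method. They showed that its variance is determined by pairwise opinion similarities, and they computed these similarities exactly in the Voter model with Innate Opinions (VIO).

The parameters of that model are never known exactly. In their Weibo experiment, every edge gets weight one, and the updating rates are either all equal or read off from tweet counts. The two choices give similar savings, and the savings survive random noise in the similarities. Their theoretical guarantee for inaccurate input is that a balanced partition is never worse than naive sampling. We ask how far this guarantee can be improved when each parameter is known within a small relative error $\varepsilon$.

We formulate the question as a comparison between an estimated and a true instance (Section 2). We then bound the effect of parameter errors on the similarities (Section 3), and construct networks that attain the bounds (Section 4). For polynomially bounded parameters and a fixed sample size, the outcome is as follows.

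| Setting | The estimated optimum is nearly optimal if | Every unbiased poll can fail if |
|---|---|---|
| (a) undirected | $\varepsilon\ll 1/\log n$ | $\varepsilon\gg 1/\log n$ |
| (b) directed, exact weights | $\varepsilon\ll 1/(n\log n)$ | $\varepsilon\gg 1/n$ |
| (c) directed | $\varepsilon\ll 1/(n^{3/2}\log^3 n)$ | $\varepsilon\gg 1/n^{3/2}$ |

A similarity is determined by the probability that two random walks meet, so it depends on their timing. This is what produces rows (b) and (c). The absorption probabilities of a single walk do not depend on the rates at all, and they tolerate weight errors well below $1/n$.

Our contributions are: (i) relative perturbation bounds for the probability that two random walks never meet, (ii) constructions that match these bounds up to a constant in setting (a) and up to logarithmic factors in (b) and (c), and (iii) a reduction that turns the constructions into lower bounds for all unbiased polls.

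**Related Work.** The closest general result is due to O'Cinneide (1993). Relative errors $\varepsilon$ in an irreducible chain with $S$ states change its stationary probabilities by a factor $e^{O(\varepsilon S)}$. The spanning forest formula gives the same bound for absorption probabilities. Thiede, Van Koten and Weare (2015) refine the stationary bound entry by entry. A pair of walks has about $n^2$ states, so the resulting worst-case requirement is $\varepsilon\ll n^{-2}$.

The product structure of the pair has been used to compute meeting times (George, Patel and Bullo 2018; McAvoy 2026), also with imprecise transitions (Sangalli, Quaeghebeur and Krak 2025). We use it to bound sensitivity.

Our entropy argument is related to the localization of electrical flows (Schild, Rao and Srivastava 2018; Gurel-Gurevich, Nachmias and Sachdeva 2026). A similar logarithmic estimate for a Green function appears in Chiclana (2026). These works treat reversible walks, while we need a pointwise relative bound that also covers nonreversible ones. Controlling nonreversibility by a decomposition into short cycles is a known technique (Mathieu 2006).

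The biased binary tree in Section 4 is a classical source of instability (Benjamini 1991; Ding and Peres 2013). Using a directed path as an accurate clock is also classical (Aldous and Shepp 1987). Our bound for adaptive polls uses a sequential Cramér–Rao argument (Wolfowitz 1947).

## 2 Formulating the Precision Problem

A VIO instance $\mathcal I=(A,\lambda,p)$ has a set $V$ of $n\ge2$ nodes and nonnegative weights $A_{xy}$ with $d_x=\sum_yA_{xy}>0$. Innate opinions are independent Bernoulli variables with a fixed mean $\mu\in(0,1)$. Node $x$ updates its expressed opinion at rate $\lambda_x$. With the inward probability $p_x>0$ it returns to its innate opinion. Otherwise it copies a node $y$ chosen with probability $A_{xy}/d_x$. We write $f\in\{0,1\}^V$ for the steady-state opinions and $\bar f$ for their average.

Tracing an opinion back in time gives a random walk. It jumps from $x$ to another node $y$, or to an absorbing *sink* $x'$, at the rates
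$$q_{xy}=\lambda_x(1-p_x)A_{xy}/d_x,\qquad q_{xx'}=\lambda_xp_x .$$
The *dissimilarity* $h(x,y)$ is the probability that independent walks from $x$ and $y$ never meet. Ending in the same sink counts as a meeting.

We use two results of Huang, Li and Chen. First, their Lemma 3 and Theorem 4 give
$$\Pr[f(x)\ne f(y)]=\theta\,h(x,y),\qquad \theta=2\mu(1-\mu). \tag{1}$$
In particular, $h$ satisfies the triangle inequality.

Second, a *simple partition* $\mathcal P=\{V_1,\dots,V_r\}$ draws one uniform node from each group and weights its answer by $|V_k|/n$. Naive sampling averages $r$ independent uniform draws. By their Theorem 1 and the proof of their Lemma 1, the expected sample variances are
$$\mathrm{Err}_{\mathcal I}(\mathcal P)=\frac{\theta}{2n^2}\sum_k\sum_{x,y\in V_k}h(x,y),\qquad \mathrm{Naive}_{\mathcal I}(r)=\frac{\theta}{2n^2r}\sum_{x,y\in V}h(x,y). \tag{2}$$
Let $\mathrm{Opt}_{\mathcal I}(r)$ be the minimum of the first expression over simple partitions with $r$ groups.

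**Definition 1** (Bounded and close instances). A node with $p_x=1$ is *stubborn*. Every other node has *inward odds* $o_x=p_x/(1-p_x)$. For $N\ge n$, an instance is *$N$-bounded* if its updating rates, odds and nonzero weights lie in $[1/N,N]$. Two instances are *$\varepsilon$-close* if they have the same edges and stubborn nodes, and corresponding rates, odds and weights differ by factors in $[e^{-\varepsilon},e^{\varepsilon}]$.

We compare an estimate $\mathcal I_0$ with a true instance $\mathcal I$ in three settings:

- (a) both weight matrices are symmetric;
- (b) the two weight matrices are equal;
- (c) there is no restriction.

Our lower bounds apply to a much larger class of methods than partitioned sampling.

**Definition 2** (Unbiased poll). An *unbiased $r$-poll* is a randomized procedure that reads at most $r$ opinions, possibly adaptively, and returns a number $\hat f$ with mean $\bar f$ for every fixed $f\in\{0,1\}^V$. Its error is $\mathrm{Err}_{\mathcal I}(\hat f)=\mathbb E(\hat f-\bar f)^2$, averaged over the model and the sampling.

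Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Sufficient Precision

**Theorem 1.** *Let $\mathcal I_0$ and $\mathcal I$ be $N$-bounded and $\varepsilon$-close, with dissimilarities $h_0$ and $h$. For all distinct $x,y\in V$,*
$$\left|\log\frac{h(x,y)}{h_0(x,y)}\right|\le C\varepsilon\kappa,\qquad \kappa=\begin{cases}\log N&\text{in setting (a)},\\ n\log N&\text{in setting (b)},\\ n^{3/2}\log^3N&\text{in setting (c)}.\end{cases}$$
*In setting (a), we also have $|h(x,y)-h_0(x,y)|\le C\varepsilon\sqrt{\log N}$.*

By (2), the error of every simple partition changes by a factor of at most $e^{C\varepsilon\kappa}$. This gives the middle column of the table.

**Corollary 1.** *Under the assumptions of Theorem 1, a simple partition within a factor $\alpha$ of optimal for $\mathcal I_0$ is within a factor $\alpha e^{2C\varepsilon\kappa}$ of optimal for $\mathcal I$.*

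To prove the theorem, we move from one instance to the other and bound the derivative of $h$. A dot denotes differentiation along this path. All proofs are completed in the Appendix.

### 3.1 Errors That Preserve a Cycle Decomposition

On an undirected network, the flow of a walk splits into cycles of length two. On a directed network, it splits into cycles of length $O(n)$ that do not depend on the rates. The pair of walks inherits cycles of the same length, although it has $n^2$ states. The next lemma shows that this length controls the sensitivity.

Consider a finite set $\Omega\cup B$ with a finite family of directed cycles $\Gamma$, each having length at most $\ell$ and weight $w_\Gamma>0$. Let $c(a,b)$ be the total weight of the cycles that use the step $a\to b$, and let $c(a)=\sum_bc(a,b)$. A chain starts at $z\in\Omega$, moves with probabilities $c(a,b)/c(a)$, and stops on $B$, which it reaches almost surely. For $a\in\Omega$, let $g(a)$ be its expected number of visits to $a$ divided by $c(a)$. Put $g=0$ on $B$.

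**Lemma 1.** *Let $u$ be harmonic on $\Omega$, with fixed boundary values in $[0,1]$. Suppose that $|\dot w_\Gamma|\le w_\Gamma$ for all $\Gamma$, and that $g(z)\sum_{a\in\Omega}c(a)\le M$ with $M\ge e$. Then*
$$|\dot u(z)|\le C\ell\,\Psi(u(z)),\qquad \Psi(s)=s\log(1/s)+s\sqrt{\log(1/s)\log M}.$$

### 3.2 Errors in Directed Weights

A change in one directed weight can alter the flow everywhere. We therefore treat each non-stubborn node $v$ separately. Suppose that only the jump rates out of $v$ vary, with $\dot q_{vw}=\xi_wq_{vw}$ and $|\xi_w|\le1$. Let $P_t$ be the transition function of one walk, and define
$$\phi(t)=\sum_{w\ne v}\xi_wq_{vw}\bigl(P_t(w,v)-P_t(v,v)\bigr),\qquad t\ge0 .$$
The sum includes the sink $v'$.

**Lemma 2.** *In an $N$-bounded instance, $\|\phi\|_1=\int_0^\infty|\phi(t)|\,dt\le C\sqrt n\,\log^2N$.*

The Fourier transform of $\phi$ has bounded mean square on every interval centered at zero, whatever the network. By time $T$, a chain with $n$ states has damped all frequencies much larger than $n/T$. So $\phi$ has energy about $n/T$ on $[T,2T]$, and Cauchy–Schwarz gives the factor $\sqrt n$.

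The next lemma passes from one free walk to two walks stopped at their meeting. It preserves relative accuracy even when $h$ is small.

**Lemma 3.** *Under this variation of an $N$-bounded instance, all distinct $x,y\in V$ satisfy*
$$|\dot h(x,y)|\le C(1+\|\phi\|_1)\,h(x,y)\log N .$$

Adding the contributions of the $n$ nodes gives the exponent $3/2$.

## 4 Necessary Precision

**Theorem 2.** *Fix $r\ge2$ and $0<\eta\le1/2$. There is a constant $C_{r,\eta}$ for which the following holds in settings (a), (b) and (c), with*
$$\varepsilon=C_{r,\eta}/\log n,\qquad \varepsilon=C_{r,\eta}/n,\qquad \varepsilon=C_{r,\eta}/n^{3/2},$$
*respectively. For infinitely many $n$ there is an $n^5$-bounded estimate $\mathcal I_0$ such that every unbiased $r$-poll $\hat f$ satisfies*
$$\mathrm{Err}_{\mathcal I}(\hat f)\ \ge\ (1-\eta)\,\mathrm{Naive}_{\mathcal I}(r)+\eta^{-1}\,\mathrm{Opt}_{\mathcal I}(2) \tag{3}$$
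*on some $n^5$-bounded instance $\mathcal I$ that is $\varepsilon$-close to $\mathcal I_0$ in that setting.*

The poll may be designed with full knowledge of $\mathcal I_0$. Thus, at these error levels, the guarantee of being no worse than naive sampling is essentially the best that any unbiased method can offer.

The three constructions share one architecture.

**Definition 3** (Modular family). A *modular family* has a core and $K$ copies of a module, attached to the core in the same way. Core nodes never copy module nodes. A module copies only from itself and the core. Each module has a *leader* and comes in two versions, *tuned* and *detuned*. The family has *parameters* $(\delta,\beta)$ if:

1. the core has at most $\delta n$ nodes;
2. in either version, the average dissimilarity between a module's nodes and its leader is at most $\delta$;
3. two tuned leaders have dissimilarity at most $\delta$, while a tuned and a detuned leader have dissimilarity $\beta>0$.

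**Lemma 4.** *If $K\ge20r/\eta^2$ and $\delta\le\beta/K^2$, then every unbiased $r$-poll satisfies (3) for some choice of versions.*

In the estimate $\mathcal I_0$ all modules are tuned. It remains to design a module in which a very small change makes $\beta/\delta$ large.

**Undirected Construction.** The core consists of two stubborn nodes $a$ and $a^*$. A module is a complete binary tree of depth $k$, whose root is the leader, together with $4^k$ followers adjacent only to the root. The leftmost leaf is joined to $a^*$, and all other leaves of the tree are joined to $a$. Weights and rates equal $1$, and module nodes have odds $n^{-4}$. Detuning gives weight $e^\varepsilon$ to every edge between a tree node and its left child.

The bias accumulates over $\Theta(\log n)$ levels. For fixed $r\geq 2$ and $\varepsilon\in(0,1]$, this example and Corollary 1 show that the worst-case loss in setting (a), with $N=n^5$, is $n^{\Theta(\varepsilon)}$. A variant shows that the additive bound in Theorem 1 is also tight (Appendix A.6).

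**Directed Construction.** Take large integers $b$ and $s$, and put $L=s^2$. The core is a ring with edges $c_j\to c_{j+1}$ of weight $1$, for $j\in\mathbb Z_L$. Its nodes have odds $L^{-2}$. A module has three parts, all with odds $L^{-4}$:

- **Track.** This is a path $u_{-s}\to\dots\to u_{L-1}\to z_0$ with weights $1$. Each $u_j$ also has an exit edge to $c_{j\bmod L}$ of weight $b/L^2$. The leader is $u_0$.
- **Coin.** Each node $z_j$ with $|j|<L$ has edges of weight $L^4$ to $z_{j-1}$ and $z_{j+1}$. Here $z_{\pm L}$ stands for $u_{\pm s}$.
- **Followers.** There are $bL$ further nodes, each with one edge of weight $L$ to the leader.

Set $\lambda_x=(1+o_x)d_x$, so that the tuned jump rates equal the weights. Every out-degree is at most two. There are two ways to detune a module.

- In setting (b), multiply the updating rate of every $u_j$ by $e^{b/L}$.
- In setting (c), multiply the weight of every edge $z_j\to z_{j+1}$ by $\exp(2bL^{-3/2})$.

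A module acts as a clock. A walk from its leader makes about $L/b$ laps and then carries its phase onto the ring, where walks with similar phases meet. A weight error $\varepsilon$ biases the coin by about $\varepsilon L$, and each flip moves the phase by $\sqrt L$. The total shift is about $\varepsilon L^{5/2}/b$, which is comparable to a full turn when $\varepsilon\approx bL^{-3/2}$.

**Scope.** These examples use systematic errors and small inward probabilities, so they do not contradict the experiments of Huang, Li and Chen. We do not know whether the logarithmic gaps in settings (b) and (c) can be closed.

# Appendix

Sections A.1–A.4 prove Theorem 1. Sections A.5–A.7 prove Theorem 2.

## A Mathematical Proofs

We begin with conventions for an $N$-bounded instance. Identify each stubborn node with its sink, and ignore jumps along self-loops. Neither step changes $h$. Let $U$ be the set of non-stubborn nodes.

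Every $x\in U$ has total jump rate at most $N$, and $q_{xx'}\ge1/(2N^2)$. Two walks from distinct nodes never meet if both go inward at their first update. Hence
$$h(x,y)\ge p_xp_y\ge1/(4N^2)\qquad(x\ne y\in V). \tag{4}$$

**Cycle decompositions.** We use numbers $m_x\in[N^{-C},N^C]$ and weighted cycles of length at most $\ell$ with the following property. For $x\in U$, the total weight of the step $x\to y$ is $m_xq_{xy}$.

- *Undirected networks.* Take $m_x=d_x(1+o_x)/\lambda_x$. Give weight $A_{xy}$ to the cycle $x\to y\to x$ of each edge, and weight $d_xo_x$ to the cycle $x\to x'\to x$. Here $\ell=2$.
- *General networks.* Start one walk at each node of $U$, and let $m_x\in[1/N,2N^3]$ be their total expected time at $x$. Add a state $\star$ that receives all flow from the sinks and sends one unit to each node of $U$. This turns $m_xq_{xy}$ into a circulation, which splits into simple cycles of length at most $\ell=n+2$. If only the updating rates vary, the circulation stays fixed and $m_x$ is proportional to $1/\lambda_x$.

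### A.1 Proof of Lemma 1

If $u(z)=0$, then this holds for all positive weights and there is nothing to prove. So let $s=u(z)>0$. Differentiating the equations $\sum_bc(a,b)(u(b)-u(a))=0$ gives
$$\dot u(z)=\sum_{a,b}\dot c(a,b)\,g(a)\,(u(b)-u(a))=\sum_\Gamma\dot w_\Gamma S_\Gamma,\qquad S_\Gamma=\sum_kg_k(u_{k+1}-u_k),$$
where $g_k$ and $u_k$ are the successive values around $\Gamma$.

**One cycle.** Put $G_k=\sqrt{g_k}$ and $H_k=\sqrt{u_k}$, and define
$$\alpha_1=\sum_kG_k|H_{k+1}-H_k|,\qquad \alpha_2=\sum_kH_{k+1}|G_{k+1}-G_k| .$$
We claim that $|S_\Gamma|\le C(\alpha_1^2+\alpha_1\alpha_2)$.

The cyclic sequence $G_0H_0,\,G_0H_1,\,G_1H_1,\dots$ has total variation $\alpha_1+\alpha_2$. Let $R$ be its maximum. Then $\sum_kg_k|u_{k+1}-u_k|\le2R\alpha_1$, which proves the claim if $R\le2(\alpha_1+\alpha_2)$.

Otherwise every term of the sequence is at least $R/2$. So $\log G$ has total variation at most $2\alpha_2/R\le1$, and $|1-g_0/g_k|\le C\alpha_2/R$ for all $k$. Since the increments of $u$ sum to zero,
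$$|S_\Gamma|=\Bigl|\sum_k(1-g_0/g_k)\,g_k(u_{k+1}-u_k)\Bigr|\le C\alpha_1\alpha_2 .$$
This proves the claim.

Applying Cauchy–Schwarz within each cycle and then across cycles yields
$$|\dot u(z)|\le C\ell\bigl(D_u+\sqrt{D_uD_g}\bigr), \tag{5}$$
where
$$D_u=\sum_{a,b}c(a,b)g(a)\bigl(\sqrt{u(b)}-\sqrt{u(a)}\bigr)^2,\qquad D_g=\sum_{a,b}c(a,b)u(b)\bigl(\sqrt{g(a)}-\sqrt{g(b)}\bigr)^2 .$$
We bound both sums with the elementary inequality
$$(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y\qquad(x\ge0,\ y>0). \tag{6}$$

**The sum $D_u$.** Terms with $u(a)=0$ vanish. By (6) and harmonicity, $D_u$ is at most the expected total increment of $u\log u$ along the chain. Since $u\log u\le0$ on $B$, we get $D_u\le s\log(1/s)$.

**The sum $D_g$.** For $b\in\Omega$ we have
$$\sum_ac(a,b)=c(b),\qquad \sum_ag(a)c(a,b)=g(b)c(b)-\mathbf 1_{b=z}.$$
Together with harmonicity, this shows that $\Phi(a,b)=g(a)c(a,b)u(b)$ is a flow of value $s$ from $z$ to $B$.

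The terms of $D_g$ with $b\in B$ therefore sum to $s$. Terms with $b\in\Omega$ and $g(b)=0$ vanish. Apply (6) to the others; its linear part contributes another $s$. By flow conservation,
$$D_g\le2s+\sum_{a,b\in\Omega}\Phi(a,b)\log\frac{g(a)}{g(b)}=2s+\sum_{a\in\Omega}\Phi(a,B)\log\frac{g(z)}{g(a)} .$$
The numbers $\Phi(a,B)\le g(a)c(a)$ sum to $s$. Jensen's inequality now gives $D_g\le2s+s\log(M/s)$. Substituting both bounds in (5) proves the lemma. ∎

### A.2 Proof of Lemma 2

Extend $\phi$ by zero to negative times. The bounds on the jump rates give
$$|\phi(t)|\le Ne^{-t/(2N^2)}\qquad(t\ge0). \tag{7}$$

**Step 1: a Fourier bound.** Let $\tau_w\in(0,\infty]$ be the hitting time of $v$ from $w\ne v$. Define
$$\Pi=\sum_wq_{vw}\,\mathrm{Law}(\tau_w),\qquad \Pi_\xi=\sum_w\xi_wq_{vw}\,\mathrm{Law}(\tau_w),$$
so that $|\Pi_\xi|\le\Pi$. For $\operatorname{Re}z\ge0$, with the convention $e^{-z\infty}=0$, put
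$$\psi(z)=z+\int(1-e^{-z\tau})\,d\Pi,\qquad \psi_\xi(z)=\int(1-e^{-z\tau})\,d\Pi_\xi .$$
Conditioning on the first excursion shows that $P_t(v,v)$ has Laplace transform $1/\psi$. Also, $P_t(w,v)$ is the convolution of $P_t(v,v)$ with the law of $\tau_w$. Thus the Fourier transform of $\phi$ is $\widehat\phi(\omega)=-\psi_\xi(i\omega)/\psi(i\omega)$. We claim that
$$\int_{-W}^{W}|\widehat\phi(\omega)|^2\,d\omega\le CW\qquad\text{for every }W>0. \tag{8}$$

For $|\omega|\le W$, evaluate $\psi$ and $\psi_\xi$ at $i\omega$, and set
$$D=1+\int_{\tau\le1/W}\tau\,d\Pi,\qquad \Lambda=\Pi\bigl((1/W,\infty]\bigr),\qquad \Xi=\int_{\tau>1/W}|1-e^{-i\omega\tau}|\,d\Pi .$$
We have $|\psi_\xi|\le|\omega|D+\Xi$. Since $\sin x\ge x/2$ on $[0,1]$, we also have $|\operatorname{Im}\psi|\ge|\omega|D/2-\Xi$. Hence $|\psi_\xi|\le2|\psi|+3\Xi$.

Next, $|1-y|^2\le2\operatorname{Re}(1-y)$ for complex $|y|\le1$, so Cauchy–Schwarz gives $\Xi^2\le2\Lambda\operatorname{Re}\psi$. It follows that
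$$|\widehat\phi(\omega)|^2\le8+36\Lambda\operatorname{Re}\frac1{\psi(i\omega)} .$$
This real part is nonnegative for all real $\omega$. By the Poisson formula,
$$\frac1{\psi(W)}=\frac1\pi\int_{\mathbb R}\frac{W}{W^2+\omega^2}\operatorname{Re}\frac1{\psi(i\omega)}\,d\omega\ \ge\ \frac1{2\pi W}\int_{-W}^W\operatorname{Re}\frac1{\psi(i\omega)}\,d\omega .$$
Finally $\psi(W)\ge(1-e^{-1})\Lambda$, which proves (8).

**Step 2: smoothness.** Let $\mathcal L$ be the generator, acting on complex functions $F$ that vanish off $U$. The general cycle decomposition gives
$$-\sum_{x\in U}m_x\overline{F(x)}\,\mathcal LF(x)=\sum_\Gamma w_\Gamma\sum_k\overline{F_k}\,(F_k-F_{k+1}).$$
The inner sum has real part $\frac12\sum_k|F_k-F_{k+1}|^2$. Replacing $\overline{F_k}$ by $\overline{F_k}-\overline{F_0}$ does not change it, so its modulus is at most $\ell\sum_k|F_k-F_{k+1}|^2$.

Consequently, $t\mathcal L$ is dissipative in $L^2(m)$ for complex $t$ with $|\operatorname{Im}t|\le\operatorname{Re}t/(2\ell)$. On this sector $e^{t\mathcal L}$ is a contraction, so the analytic continuation of $\phi$ from $(0,\infty)$ is bounded by $N^C$. Cauchy's estimate on a disc of radius $t/(4\ell)$ gives
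$$|\phi^{(k)}(t)|\le N^C(4\ell k/t)^k\qquad(t>0,\ k\ge1). \tag{9}$$

**Step 3: one time scale.** Fix $T\in[1/N,N^3]$. Let $k=\lceil C_1\log N\rceil$ for a large constant $C_1$, and let $\rho=T/(8e\ell k)$. Let $S$ be convolution with the triangular probability density on $[-\rho,\rho]$. Its Fourier multiplier lies between $0$ and $\min\{1,4/(\rho\omega)^2\}$. Split
$$\phi=\phi_1+\phi_2,\qquad \phi_1=(1-S)^k\phi .$$

On $[T,2T]$, the function $\phi_1$ is an average of $k$-fold differences of $\phi$. Their steps are at most $\rho$, and they use only times above $T/2$. By (9), $|\phi_1|\le N^Ce^{-k}\le N^{-3}$ there.

The multiplier that produces $\phi_2$ is at most $\min\{1,4k/(\rho\omega)^2\}$. Apply Plancherel's theorem, and use (8) with $W=2^j\sqrt k/\rho$ for $j\ge1$. This gives
$$\|\phi_2\|_2^2\le C\,\frac{\sqrt k}{\rho}\sum_{j\ge1}2^{-3j}\le\frac{C\ell k^{3/2}}{T}.$$
By Cauchy–Schwarz, $\int_T^{2T}|\phi|\le1+C\sqrt\ell\,k^{3/4}$.

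The range $[1/N,N^3]$ is covered by $O(\log N)$ such intervals. By (7), all other times contribute at most $C$. Since $\ell=n+2$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Let $Z=(X,Y)$ be two independent walks, which continue independently after any meeting. The zero set of $h$ depends only on the edges. So $\dot h$ vanishes on this set, and also on pairs of sinks.

Take any other pair $z$ and put $s=h(z)$. Let $\mathcal D$ consist of the pairs $a$ with $0<h(a)<2s$, excluding pairs of sinks. Let $\zeta$ be the exit time from $\mathcal D$, and let $t_{\mathcal D}(a)$ be the expected time that $Z$, started at $z$, spends at $a$ before $\zeta$.

The set $\mathcal D$ avoids the diagonal, so $h$ is harmonic on it and $\mathbb E_zh(Z_\zeta)=s$. Keeping $\mathcal D$ fixed and differentiating the harmonic equations gives
$$\dot h(z)=\mathbb E_z\dot h(Z_\zeta)+\Sigma_X+\Sigma_Y, \tag{10}$$
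where
$$\Sigma_X=\sum_yt_{\mathcal D}(v,y)\sum_w\xi_wq_{vw}\bigl(h(w,y)-h(v,y)\bigr)$$
and $\Sigma_Y$ is the corresponding term for the second walk. We bound $\Sigma_X$; the same argument bounds $\Sigma_Y$.

Put $u(y)=h(v,y)\mathbf 1_{(v,y)\in\mathcal D}$, so that $0\le u\le2s$. Let $\tau$ be the first time at which $X=v$. Optional stopping at $\min\{\tau,\zeta\}$ gives
$$h(w,y)=\mathbb E_{w,y}[u(Y_\tau);\,\tau<\infty]+e(w,y),\qquad |e(w,y)|\le\mathbb E_{w,y}[h(Z_\zeta)+2s;\ \zeta\le\tau].$$

**The error term.** Among the departures of $X$ from $v$ up to time $\zeta$, at most one is followed by no return before $\zeta$. Summing over departures and using the Markov property,
$$\sum_{y,w}t_{\mathcal D}(v,y)\,q_{vw}\,|e(w,y)|\le\mathbb E_z[h(Z_\zeta)+2s]=3s .$$

**The main term.** Define
$$b(y)=\sum_w\xi_wq_{vw}\bigl(\mathbb E_{w,y}[u(Y_\tau);\tau<\infty]-u(y)\bigr),\qquad R(a)=\mathbb E_a\int_0^\infty\mathbf 1_{X_t=v}\,b(Y_t)\,dt .$$
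The remaining part of $\Sigma_X$ is $\sum_yt_{\mathcal D}(v,y)b(y)=R(z)-\mathbb E_zR(Z_\zeta)$. The two walks are independent, so the convolution identity of A.2 gives
$$R(v,y)=\int_0^\infty P_t(v,v)\,\mathbb E_yb(Y_t)\,dt=\int_0^\infty\phi(t)\,\mathbb E_yu(Y_t)\,dt .$$
Thus $|R(v,y)|\le2s\|\phi\|_1$. The strong Markov property at $\tau$ extends this bound to every pair. Altogether, $|\Sigma_X|\le(3+4\|\phi\|_1)s$.

**Induction over levels.** Let $\kappa_j$ be the largest value of $|\dot h(a)|/h(a)$ over pairs with $h(a)>2^{-j}$, and put $\kappa_0=0$. At time $\zeta$, either $\dot h(Z_\zeta)=0$ or $h(Z_\zeta)\ge2s$. If $s>2^{-j}$, we therefore have $\mathbb E_z|\dot h(Z_\zeta)|\le\kappa_{j-1}s$. By (10),
$$\kappa_j\le\kappa_{j-1}+6+8\|\phi\|_1 .$$
By (4), $O(\log N)$ levels cover all pairs of distinct nodes. ∎

### A.4 Proof of Theorem 1

Interpolate linearly between the logarithms of the parameters, over an interval of length $\varepsilon$. Every intermediate instance is $N$-bounded, the setting is preserved, and each parameter has logarithmic derivative at most $1$ in absolute value. For the relative bounds, it suffices to show that $|\dot h|\le C\kappa h$. Note that $\dot h$ is linear in $\dot q$, and that $|\dot q_{xy}|\le4q_{xy}$.

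**Setting (c).** Split $\dot q$ by its starting node and apply Lemmas 2 and 3 to each part.

**Setting (a), and changes of updating rates alone.** Use the undirected decomposition in the first case and the general one in the second. In both cases, $w_\Gamma$ and $m_x$ have logarithmic derivatives bounded by a constant.

For a sink $a$, the function $h(a,\cdot)$ is harmonic for one walk and has fixed boundary values. Lemma 1 applies with $\Omega=U$ and $M=N^C$, because $g(z)$ is the expected time at $z$ divided by $m_z$. Hence
$$|\dot h(a,y)|\le C\ell\,\Psi(h(a,y)). \tag{11}$$

For two walks, take $\Omega=\{(x,y)\in U^2:x\ne y\}$. Use the cycles $\Gamma\times\{y\}$ and $\{y\}\times\Gamma$, for $y\in U$, with weight $w_\Gamma m_y$. Each step out of $(x,y)\in\Omega$ then has weight $m_xm_y$ times its jump rate. So these cycles generate the pair of walks, and again we may take $M=N^C$. Pairs involving $\star$ are never entered from $\Omega$, and we give them boundary value $0$.

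The boundary values are $0$ on the diagonal, and those at pairs with one sink vary as in (11). For $z\in\Omega$, let $Z_\zeta$ be the exit state. Lemma 1 gives
$$|\dot h(z)|\le C\ell\,\Psi(h(z))+C\ell\,\mathbb E_z\Psi(h(Z_\zeta))\le2C\ell\,\Psi(h(z)).$$
The last step is Jensen's inequality. The function $\Psi$ is concave, since its second term is a multiple of the geometric mean of $s$ and $s\log(1/s)$.

By (4), $\Psi(h)\le Ch\log N$ for distinct nodes. Also $\Psi\le C\sqrt{\log N}$ on $[0,1]$. With $\ell=2$, this proves both claims in setting (a).

**Setting (b).** Write $q_{xy}=\tilde\lambda_xA_{xy}/d_x$ and $q_{xx'}=\tilde\lambda_xo_x$, where $\tilde\lambda_x=\lambda_x/(1+o_x)$. Then $\dot q$ is the sum of two variations. The first rescales all rates out of each node, and the preceding case bounds its effect by $Cnh\log N$.

The second changes only the inward rates, with $|\dot q_{xx'}|\le q_{xx'}$. Stop the pair when it meets, so that $h(Z_t)$ is a martingale in $[0,1]$. Differentiating as in (10), the effect is at most the expected sum of the absolute increments of $h(Z_t)$ at inward jumps. There are at most two such jumps. By the maximal inequality, the effect is at most
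$$2\,\mathbb E\sup_th(Z_t)\le2\int_0^1\min\{1,h/x\}\,dx=2h\bigl(1+\log(1/h)\bigr)\le Ch\log N .$$
This proves the theorem. ∎

### A.5 Proof of Lemma 4

Detune each module independently with probability $1/K$. All expectations below include this choice. Let $\Delta$ be the probability that two given leaders disagree. By (1),
$$\Delta\ge\frac2K\Bigl(1-\frac1K\Bigr)\theta\beta\ge\frac{\theta\beta}K,\qquad\text{so}\qquad\theta\delta\le\frac\Delta K .$$

**Naive sampling.** At most a $2\delta$ fraction of the pairs involve the core. For the others, apply the triangle inequality through the leaders. By (2),
$$\mathbb E\,\mathrm{Naive}(r)\le\frac{\Delta+4\theta\delta}{2r}\le\Bigl(1+\frac4K\Bigr)\frac\Delta{2r}.$$

**The best partition.** Put the tuned modules in one group and everything else in the other. If the first group is empty, split the second arbitrarily, which cannot increase (2).

The dissimilarity of two leaders does not depend on the other modules. Comparing with a third, tuned leader thus shows that two detuned leaders have dissimilarity at most $2\beta$. The number $J$ of detuned modules satisfies $\mathbb EJ^2\le2$. Hence
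$$\mathbb E\,\mathrm{Opt}(2)\le\frac\theta2\Bigl(5\delta+\frac{2\beta\,\mathbb EJ^2}{K^2}\Bigr)\le\frac{5\Delta}K .$$

**An arbitrary poll.** We may assume that $\hat f$ has finite second moment. Run the stationary dynamics on the time interval $(-\infty,0]$. Condition on the innate opinions, clocks and choices of all core nodes. The core opinions are then fixed, and the opinion vectors of the modules are independent and identically distributed.

Let $Y_k$ be the average opinion in module $k$, and let $\sigma^2$ be its conditional variance. Then $\bar f$ equals a constant plus $\frac\gamma K\sum_kY_k$, where $\gamma\ge1-\delta$ is the fraction of nodes outside the core.

Reveal a whole module whenever the poll reads one of its nodes. At the end, reveal further modules until exactly $r$ have been seen. Let $W$ be the sum of the centered $Y_k$ over the revealed modules, and let $W^*$ be the sum over all modules.

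Each newly revealed module is independent of what has been seen. So $\operatorname{Var}W=r\sigma^2$, and $W$ is the conditional expectation of $W^*$ given the observations and the poll's random choices. Using unbiasedness in the second equality,
$$\operatorname{Cov}(\hat f,W)=\operatorname{Cov}(\hat f,W^*)=\operatorname{Cov}(\bar f,W^*)=\gamma\sigma^2 .$$
Cauchy–Schwarz gives $\operatorname{Var}\hat f\ge\gamma^2\sigma^2/r$. By unbiasedness again, the conditional error is
$$\operatorname{Var}\hat f-\operatorname{Var}\bar f\ge\gamma^2\sigma^2\Bigl(\frac1r-\frac1K\Bigr).$$

Now remove the conditioning. The expected distance between $Y_k$ and its leader's opinion is at most $\theta\delta$. Therefore $2\,\mathbb E\sigma^2=\mathbb E(Y_1-Y_2)^2\ge\Delta-4\theta\delta$, and
$$\mathbb E\,\mathrm{Err}(\hat f)\ge\Bigl(1-\frac{r+6}K\Bigr)\frac\Delta{2r}.$$

Combining the three estimates, the left side of (3) minus the right side has expectation at least
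$$\frac\Delta{2r}\Bigl(\eta-\frac{r+10}K-\frac{10r}{\eta K}\Bigr)>0 .$$
So (3) holds for some choice of versions. ∎

### A.6 Proof of Theorem 2 in Setting (a)

Take $K=\lceil20r/\eta^2\rceil$ and $0<\varepsilon\le1$. Without inward jumps, a walk in a module reaches the core in $O(n^2)$ expected steps, by the commute time identity. So an inward jump inside the module has probability $O(n^{-2})$.

Suppress these jumps for the moment. The edge by which a walk from the root enters the core is distributed as the unit electrical current to the grounded core. In a tuned module, the walk therefore reaches $a^*$ with probability $2^{-k}$.

In a detuned module, the two subtrees below a node have the same resistance $R$ to the core, and $R\le1$ by induction. The fraction of the current that turns left is
$$\frac{1+R}{1+e^{-\varepsilon}+2R}\ge\frac12\Bigl(1+\frac\varepsilon8\Bigr)\ge\frac12e^{\varepsilon/9}.$$
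So the walk reaches $a^*$ with probability at least $2^{-k}e^{\varepsilon k/9}$.

Walks from different modules can meet only in the core, and inward jumps can only prevent this. Thus two tuned leaders have dissimilarity $O(2^{-k})$, while $\beta\ge2^{-k-1}e^{\varepsilon k/9}$.

Next consider walks at the root and at a follower. Their next step is a meeting with probability at least $1/3$. It enters the tree or a sink with probability $O(4^{-k})$. Otherwise they are at two different followers, and the following step restores the initial situation except with probability at most $n^{-4}$. Their dissimilarity is therefore $O(4^{-k})$.

Tree and core nodes form an $O(2^{-k})$ fraction of the network, so we may take $\delta=C2^{-k}$. Lemma 4 applies as soon as $e^{\varepsilon k/9}\ge CK^2$. For large $k$ we have $\log n=\Theta(k)$, so $\varepsilon=C\log K/\log n$ suffices. All these instances are $n^5$-bounded. ∎

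**The loss for fixed $\varepsilon$.** Fix $r$ and $\varepsilon$, and choose $\eta$ so that $K=\lceil e^{\varepsilon k/20}\rceil$. For large $k$, the condition above holds and $\log n=\Theta(k)$. Since $\mathrm{Opt}(r)\le\mathrm{Opt}(2)$, inequality (3) gives a loss of $1/\eta=n^{\Omega(\varepsilon)}$.

**The additive bound.** Take $K=2$. Join a leaf to $a^*$ if its path from the root has at least $(1/2+\varepsilon/32)k$ left turns, and to $a$ otherwise. Under the exit distribution the turns are independent. By Hoeffding's inequality, a tuned walk ends at $a$ and a detuned walk ends at $a^*$, each except with probability $e^{-\varepsilon^2k/512}+O(n^{-2})$. So an error $\varepsilon=C/\sqrt{\log n}$ can move a dissimilarity from below $0.1$ to above $0.9$.

### A.7 Proof of Theorem 2 in Settings (b) and (c)

Again take $K=\lceil20r/\eta^2\rceil$. Call a quantity *negligible* if it tends to zero in probability as $L\to\infty$ and then $b\to\infty$.

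A follower's walk meets its leader's walk at the first jump with probability $1-O(1/L)$. The nodes that are not followers form an $O(1/b)$ fraction of the network. Conditions 1 and 2 of Definition 3 thus hold with negligible $\delta$. We now check condition 3.

**The phase of one walk.** Follow a walk from a leader, at first suppressing inward jumps inside the module. Define a counter $X_t$ that starts at $0$. It increases by $1$ at each forward step on the track or the ring, including the step $u_{L-1}\to z_0$. It changes by $\pm s$ when the coin exits at $u_{\pm s}$. On the track and the ring, the index of the current node equals $X_t$ modulo $L$. Call $(X_t-t)/L$ the *lead*.

Let $\lambda=e^{b/L}$ if the module's rates are detuned, and $\lambda=1$ otherwise. Every track node has forward rate $\lambda$ and exit rate $\lambda b/L^2$. The total time on the track is therefore $S=\mathcal EL^2/(\lambda b)$, where $\mathcal E$ is a standard exponential variable. Given $\mathcal E$, the number $M$ of forward steps on the track is Poisson with mean $\mathcal EL^2/b$. We have
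$$\frac{M-S}L=\frac{M-\mathcal EL^2/b}{L}+\mathcal E\,\frac Lb\Bigl(1-\frac1\lambda\Bigr).$$
The first term has second moment $1/b$. The second tends to $\mathcal E$ if the rates are detuned, and is zero otherwise.

Each lap takes between $L-s$ and $L+s$ forward steps. So the number $\nu$ of coin flips satisfies
$$\frac M{L+s}-1\le\nu\le\frac M{L-s}.$$
Hence $\mathbb E\nu\le2L/b$, and $\nu b/L\to\mathcal E$ in probability as $L\to\infty$.

By the gambler's ruin formula, a flip has mean displacement $\bar s=s\tanh(b/s)\to b$ if the weights are detuned. Otherwise $\bar s=0$. Given $M$, the number $\nu$ is a stopping time for the sequence of flips. By Wald's identity, the total displacement divided by $L$ equals $\nu\bar s/L$ plus a term with second moment at most $s^2\,\mathbb E\nu/L^2\le2/b$.

A flip takes $O(L^2)$ steps and $O(L^{-2})$ time in expectation. The total time in the coin is therefore negligible. The walk makes $O(L^3)$ expected steps in the module, so the suppressed inward jumps have probability $O(1/L)$.

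We conclude that the lead on entering the ring is $\chi\mathcal E$ plus a negligible term. Here $\chi=0$ for a tuned module, and $\chi=1$ for either kind of detuned module.

Put $t_0=L^2/\sqrt b$. With probability tending to one, the walk has entered the ring by time $t_0$ and has not yet been absorbed. On the ring, $X_t-t$ evolves as a compensated Poisson process. By Doob's inequality, the largest change of the lead between entry and $t_0$ is negligible.

**Two walks.** While two independent walks are on the ring, the gap between them is a symmetric random walk on $\mathbb Z_L$ with jump rate $2$. The first absorption occurs independently, at rate $2/L^2$.

For two tuned leaders, the gap at $t_0$ is a negligible fraction of $L$. It then reaches zero within a negligible fraction of $L^2$ time units. So their dissimilarity is negligible.

For a tuned and a detuned leader, consider the event that the latter has $\mathcal E\in[1/4,3/4]$. Its probability exceeds $0.3$. On this event, except with negligible probability, the walks have not met by $t_0$ and their gap lies in $[L/5,4L/5]$.

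By Kolmogorov's inequality, with probability at least $1/2$ the gap then changes by less than $L/5$ throughout the next $L^2/100$ time units. Independently, one walk is absorbed during this period with probability $1-e^{-1/50}$. The other walk is later absorbed at the same ring node with probability $O(1/L)$. Hence $\beta\ge\beta_0$ for an absolute constant $\beta_0>0$, once $b$ and then $L$ are large.

**Conclusion.** Fix $b$, depending only on $K$, so that $\delta\le\beta_0/K^2$ for all large $L$. Lemma 4 then gives (3). We have $n=\Theta(bKL)$, and all instances are $n^5$-bounded for large $L$. The two errors are $b/L=O_{r,\eta}(n^{-1})$ in setting (b) and $2bL^{-3/2}=O_{r,\eta}(n^{-3/2})$ in setting (c). ∎
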